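\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}
\newcommand{\dt}{\partial_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ar}{A^{2\rho}}
\newcommand{\Bs}{B^{2\sigma}}
\newcommand{\Ct}{C^{2\tau}}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\calO}{\mathcal O}
\newcommand{\calT}{\mathcal T}
\newcommand{\calF}{\mathcal F}
\newcommand{\calM}{\mathcal M}
\let\phi\varphi

\begin{document}

\title{Approximate tracking by localized controls\\
for a fractional tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}
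\maketitle

\begin{abstract}\noindent
We consider the viscous fractional Cahn--Hilliard model for tumor growth of
Colli, Gilardi and Sprekels, with a regular or singular potential and a positive
proliferation function $P$. The control enters only the nutrient equation, is
supported in an arbitrarily small open set $\omega$, and is not restricted in
size or sign. The nutrient diffuses through a power of the Dirichlet or Neumann
Laplacian, the phase operator is a power of exponent at most one of the Neumann
Laplacian, and the third operator satisfies a Sobolev embedding. Suppose that the
nutrient exponent is not an integer and that $P$ is constant on no interval. We
prove that the tumor fraction can then be made to follow \emph{every} continuous
path of admissible states issuing from its initial value, up to an arbitrarily
small error, uniformly on the whole space-time cylinder and in the energy norm.
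Moreover, controls in $\omega$ reproduce the effect of any distributed control on
the tumor everywhere, and on the nutrient outside $\omega$. If the operators for
the chemical potential and the nutrient are built on the same Laplacian and
$\omega$ is not dense, both conditions are also necessary. For Neumann operators
of order larger than one, the tracking can be made to end exactly at a constant
equilibrium, such as the healthy state, at any prescribed time.

\medskip\noindent{\bf Key words:} Tumor growth, fractional diffusion, viscous
Cahn--Hilliard equation, tracking controllability, localized control,
antilocality.

\medskip\noindent{\bf AMS (MOS) Subject Classification:} 93B05, 93C20, 35R11,
35Q92, 92C50.
\end{abstract}

\section{Introduction}

In \cite{CGS}, Colli, Gilardi and Sprekels studied the optimal control of the
system
\begin{align}
 &\dt\phi+\Ar\mu=P(\phi)(S-\mu),\label{s1}\\
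 &\dt\phi+\Bs\phi+f(\phi)=\mu,\label{s2}\\
 &\dt S+\Ct S=-P(\phi)(S-\mu)+u,\label{s3}
\end{align}
posed in $Q:=\Omega\times(0,T)$ for a smooth, bounded and connected open set
$\Omega\subset\mathbb R^3$. The three diffusion operators are spectral powers of
nonnegative selfadjoint operators $A$, $B$, $C$ in $L^2(\Omega)$.

This is a viscous and fractional version (see \cite{CGSwp}) of the tumor growth
model of \cite{HZO}. The unknowns are the tumor fraction $\phi$, the chemical
potential $\mu$ and the nutrient concentration $S$. The function $P$ is the
proliferation rate, and the source $u$ describes a therapy. Finally, $f=F'$ for a
double-well potential such as
\[
 F_{reg}(r)=\tfrac14(r^2-1)^2,\qquad
 F_{log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_1r^2\quad(c_1>1).
\]
The purpose of the therapy is to keep $\phi$ near a desired evolution $\phi_Q$.
In \cite{CGS} this is expressed by minimizing
\begin{align}
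 \mathcal J={}&\frac{\kappa_1}2\int_Q|\phi-\phi_Q|^2
 +\frac{\kappa_2}2\int_\Omega|\phi(T)-\phi_\Omega|^2\notag\\
 &+\frac{\kappa_3}2\int_Q|S-S_Q|^2
 +\frac{\kappa_4}2\int_\Omega|S(T)-S_\Omega|^2+\frac{\kappa_5}2\int_Q|u|^2
 \label{cost}
\end{align}
under box constraints, and the existence of a minimizer and first-order
conditions are proved. Such results leave the underlying question open: which
evolutions of the tumor can a therapy produce at all? We address this question
for controls supported in an arbitrary nonempty open set $\omega\subset\Omega$.

Most of the control literature on phase field tumor models concerns optimal
control; see, e.g., \cite{CRW,CGRS,CRS,GLR}. In \cite{CGMR} a target is reached
in finite time by a sliding mode feedback, which is inserted in the
Cahn--Hilliard part of the system. For the Cahn--Hilliard equation alone, local
exact controllability in one dimension is proved in \cite{Guz}. Small-time global
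controllability on the torus is proved in \cite{HMT} for a polynomial potential,
and the global step uses Fourier modes acting on the whole torus. These results
prescribe a final state, not the way to it.

The approximation of arbitrary paths is classical for finite-dimensional
driftless bracket generating systems \cite{SL}. For quadratic systems and for the
Navier--Stokes equations, it is known in a weak relaxation norm \cite{Ner,RT}.
The results closest to ours are the Runge type theorems for linear nonlocal
equations of Dipierro, Savin and Valdinoci \cite{DSV}, Ghosh, Salo and Uhlmann
\cite{GSU}, and R\"uland and Salo \cite{RS}. They prescribe the solution
\emph{away from} the control region, by means of data that are in general very
large inside it. In \eqref{s1}--\eqref{s3}, a large nutrient concentration in
$\omega$ acts on the tumor in $\omega$ and, through $\mu$, outside $\omega$ as
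well. We will see that nonlocality alone is in fact not sufficient.

In this paper, $B$ is the Neumann Laplacian with $0<\sigma\le1/2$, $C$ is the
Dirichlet or Neumann Laplacian, $A$ is a positive operator subject to a Sobolev
embedding, and $f$ and $P>0$ are of class $C^2$ on an interval $(a,b)$. The two
decisive conditions are
\begin{align}
 &2\tau\ \text{is not an integer},\label{H1}\\
 &P\ \text{is not constant on any nonempty open subinterval of }(a,b).\label{H2}
\end{align}
Under \eqref{H1}--\eqref{H2}, we show that smooth controls supported in $\omega$
imitate every distributed control (Theorem~\ref{Imitation}). As a consequence,
$\phi$ can approximately follow every continuous path that starts at the initial
datum and has values in $(a,b)$. The approximation is uniform in time with values
in $H^{2\sigma}(\Omega)\cap C^0(\Ob)$, and $S(T)$ can be approximately prescribed
as well (Theorem~\ref{Tracking}). There is no condition on $T$, on the size of
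the data or on the growth of $f$. If $A$ and $C$ differ by a multiple of the
identity and $\omega$ is not dense, this property holds \emph{if and only if}
\eqref{H1} and \eqref{H2} do (Theorem~\ref{Iff}). Finally, for Neumann operators
and $\sigma,\tau>1/4$, the tumor can be led along any path to a constant
equilibrium and reach it exactly at time $T$ (Theorem~\ref{Exact}). We know of no
earlier result of this kind for a Cahn--Hilliard system.

The mechanism is that of a ratchet. On a fast time scale, the nutrient in
$\omega$ can move $\phi$ along small closed loops. Since $P$ is not constant, the
time integral of $S$ over such a loop need not vanish. Many loops therefore
accumulate a large dose of nutrient in $\omega$ while the tumor hardly moves. The
nonlocal operator $\Ct$ turns this dose into a source in $\Omega\setminus\omega$,
and the main point is to prove that the sources so obtained are dense. The use of
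loops comes from geometric control theory \cite{SL}, and large fast controls for
PDEs were developed in \cite{AS}. We stress that the controls, and the nutrient
inside $\omega$, are subject to no bound and no sign condition. The theorems
describe what the equations allow and do not propose a clinical protocol.

Section~\ref{STATE} contains the assumptions and a stability theorem that covers
the fast time scale. The ratchet is constructed in Section~\ref{FAST}.
Section~\ref{TRACK} deals with the tracking theorem and its converse, and
Section~\ref{EXACT} with exact eradication.

\section{The state system}\label{STATE}

We write $H:=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product
$(\cdot,\cdot)$. Functions defined on subsets of $\Omega$ are extended by zero.
As in \cite{CGS}, $V_A^r:=D(A^r)$ carries the graph norm, and similarly for $B$
and $C$. We assume that
\begin{align}
 &B=-\Delta\ \text{with zero Neumann conditions, and }0<\sigma\le1/2,\label{hB}\\
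 &C=-\Delta\ \text{with zero Dirichlet or Neumann conditions, and }\tau>0.
 \label{hC}
\end{align}
Then $V_B^\sigma=H^{2\sigma}(\Omega)$. We set
\[
 X:=V_B^\sigma\cap C^0(\Ob),\qquad\|v\|_X:=\|v\|_\infty+\|B^\sigma v\|,
 \qquad Z:=X\times H,
\]
where $Z$ has the sum norm. For the remaining ingredients, we require that
\begin{align}
 &A\ \text{is selfadjoint with compact resolvent and positive first eigenvalue},
 \notag\\
 &\qquad\rho>0,\quad C_c^\infty(\Omega)\subset V_A^{2\rho},\quad\text{and}\quad
 V_A^{2\rho}\subset X\ \text{continuously},\label{hA}\\
 &-\infty\le a<b\le+\infty,\quad f,P\in C^2(a,b),\quad P>0\ \text{in }(a,b).
 \label{hf}
\end{align}
\emph{Assumptions \eqref{hB}--\eqref{hf} hold throughout the paper, and
$\omega\subset\Omega$ is a fixed nonempty open set.} Conditions \eqref{H1} and
\eqref{H2} are mentioned whenever they are used. We put $G:=1/P$, denote by $\Pi$
a primitive of $P$, and introduce the open convex set of admissible tumor states
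\[
 \calO:=\{v\in X:\ a<v<b\ \text{in }\Ob\}.
\]

\begin{remark}
The basic example for \eqref{hA} is
\begin{equation}\label{special}
 A=C+a_0I,\quad\rho>3/8,\quad\text{with $a_0\ge0$, and $a_0>0$ in the Neumann
 case},
\end{equation}
since then $V_A^{2\rho}\subset H^{4\rho}(\Omega)\subset X$. In particular,
$\rho=\sigma=1/2$ is allowed, so only the nutrient equation has to be fractional.
Conditions \eqref{hf} and \eqref{H2} hold on $(-1,1)$ for both $F_{reg}$ and
$F_{log}$ if $P(r)=p_0(1-r^2)$ or $P(r)=p_0(1+r)$ with $p_0>0$.
\end{remark}

We use some standard facts. The space $X$ is a Banach algebra, and composition
with a Lipschitz function maps bounded subsets of $X$ to bounded subsets. The
Neumann heat semigroup is a strongly continuous contraction semigroup on
$C^0(\Ob)$. By subordination, so is $e^{-t\Bs}$, and hence it is one on $X$ as
well. For $t>0$, both semigroups map $H$ continuously into $D(B)\subset X$. It
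follows that the span $E$ of the eigenfunctions of $B$ is dense in $H$, in
$C^0(\Ob)$ and in $X$. The letter $c$ denotes constants that may change from line
to line.

Given $(\phi_0,S_0)\in\calO\times H$ and $u\in L^2(Q)$, a \emph{solution} to
\eqref{s1}--\eqref{s3} on $[0,T]$ is a triplet with
\begin{equation}\label{reg}
 \mu\in L^2(0,T;V_A^{2\rho}),\quad\phi\in H^1(0,T;H)\cap C^0([0,T];\calO),\quad
 S\in C^0([0,T];H)
\end{equation}
and $(\phi,S)(0)=(\phi_0,S_0)$, which satisfies \eqref{s1} a.e.\ and
\eqref{s2}--\eqref{s3} in the sense of the variation of constants formula. By
maximal regularity, \eqref{s2} then holds a.e.\ too. Global solvability for every
$u$ is treated in \cite[Thm.~2.6]{CGS} under further assumptions. We do not need
it, since each of our controls is constructed together with its solution.

In order to treat several time scales at once, we study the \emph{extended
system}
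\begin{align}
 &\dt\phi+\Ar\mu=R,\qquad R:=P(\phi)(v+\delta w-\mu),\label{e1}\\
 &\dt\phi+\delta\Bs\phi+\delta f(\phi)=\mu,\label{e2}\\
 &\dt w+\delta\Ct w=h-R,\qquad(\phi,w)(0)=(\phi_0,w_0).\label{e3}
\end{align}
Its data are $d=(\delta,\phi_0,w_0,v,h)\in[0,1]\times\calO\times H\times
L^2(Q)^2$. Solutions $(\mu,\phi,w)$ are understood as above, with $w$ in place of
$S$. The value $\delta=0$ is included.

\begin{remark}\label{Links}
The following links with the state system are checked by substitution.

(i) The state system is the case $\delta=1$, $v=0$, $h=u$.

(ii) Let $\delta=1$ and $h=0$, and let $v$ be a mild solution to
$\dt v+\Ct v=u$ on some time interval. On that interval, $(\mu,\phi,w)$ solves
the extended system if and only if $(\mu,\phi,v+w)$ solves
\eqref{s1}--\eqref{s3}.

(iii) Let $\delta>0$ and $v\in C_c^\infty(\Omega\times(0,1))$, and let
$(\mu,\phi,w)$ solve the extended system on $[0,1]$. Then
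$t\mapsto(\delta^{-1}\mu,\,\phi,\,w+\delta^{-1}v)(t/\delta)$ solves
\eqref{s1}--\eqref{s3} on $[0,\delta]$ with
\begin{equation}\label{fastu}
 u(t)=\bigl(\delta^{-2}\dt v+\delta^{-1}(\Ct v+h)\bigr)(t/\delta).
\end{equation}
\end{remark}

We begin with a linear problem. For $g\in L^2(Q)$ we set
\[
 (\calT_\delta g)(t):=\int_0^te^{-\delta(t-s)\Bs}g(s)\,ds,\qquad
 D_\delta g:=\dt\calT_\delta g.
\]
If $\phi_0\in V_B^\sigma$, the function
$y=e^{-\delta t\Bs}\phi_0+\calT_\delta g$ satisfies
\begin{equation}\label{energy}
 \int_0^t\|\dt y\|^2\,ds+\frac\delta2\|B^\sigma y(t)\|^2
 =\frac\delta2\|B^\sigma\phi_0\|^2+\int_0^t(g,\dt y)\,ds,
\end{equation}
where the terms containing $\delta$ are absent if $\delta=0$.

\begin{lemma}\label{Linear}
Let $\delta\in[0,1]$, $p\in L^\infty(Q)$ with $0\le p\le M$, $\phi_0\in X$,
$g_1\in L^2(Q)$ and $g_2\in L^2(0,T;C^0(\Ob))$. The problem
\[
 \dt\phi+\Ar\mu+p\mu=g_1,\qquad\dt\phi+\delta\Bs\phi=\mu+\delta g_2,\qquad
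 \phi(0)=\phi_0
\]
has a unique solution $\mu\in L^2(0,T;V_A^{2\rho})$,
$\phi\in H^1(0,T;H)\cap C^0([0,T];X)$. For $t\le T$,
\begin{equation}\label{linest}
 \|\phi(t)\|_X^2+\int_0^t\|\Ar\mu\|^2ds
 \le c\|\phi_0\|_X^2+c\int_0^t\bigl(\|g_1\|^2+\|g_2\|_\infty^2\bigr)ds,
\end{equation}
where $c$ depends only on $M$, $T$ and the operators. For fixed $p$, the solution
depends continuously on $(\delta,\phi_0,g_1,g_2)$.
\end{lemma}

\begin{proof}
Set $\psi:=e^{-\delta t\Bs}\phi_0+\delta\calT_\delta g_2$. By \eqref{energy},
$D_\delta$ is monotone on $L^2(Q)$ and has norm at most one. By \eqref{energy}
and the contraction properties of the semigroup, the maps
\[
 \calT_\delta:L^2(0,T;X)\to C^0([0,T];X),\qquad
 (\phi_0,g_2)\mapsto\psi\in H^1(0,T;H)\cap C^0([0,T];X)
\]
are also bounded uniformly in $\delta$. These three families of operators are
strongly continuous in $\delta\in[0,1]$. Indeed, this is clear on data involving
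finitely many eigenfunctions of $B$, and such data are dense.

The problem is equivalent to
\begin{equation}\label{LM}
 (\Ar+p+D_\delta)\mu=g_1-\dt\psi,\qquad\phi=\psi+\calT_\delta\mu.
\end{equation}
The operator in the first equation is coercive on $L^2(0,T;V_A^\rho)$. By the
Lax--Milgram lemma and a comparison in the equation, it is an isomorphism from
$L^2(0,T;V_A^{2\rho})$ onto $L^2(Q)$, and its inverse is bounded in terms of $M$
and $\Ar$ only. Since $V_A^{2\rho}\subset X$, we obtain existence, uniqueness
and, arguing on $(0,t)$, the estimate \eqref{linest}. The inverses are strongly
continuous in $\delta$ by the resolvent identity, which gives the last assertion.
\end{proof}

\begin{theorem}\label{Stability}
The extended system has at most one solution on $[0,T]$. The set of data $d$ for
which a solution exists is open in $[0,1]\times\calO\times H\times L^2(Q)^2$. On
this set, the map $d\mapsto(\mu,\phi,w)$ is continuous with values in
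$L^2(0,T;V_A^{2\rho})\times C^0([0,T];Z)$.
\end{theorem}

\begin{proof}
The component $\phi$ of a solution takes its values in a compact subinterval of
$(a,b)$. We may modify $f$ and $P$ outside a slightly larger interval. It is
therefore enough to prove existence, uniqueness and continuity for \emph{all}
data when $f$ and $P\ge0$ are bounded and Lipschitz continuous on $\mathbb R$,
and $\calO$ is replaced by $X$.

\step{A priori estimates}
Given $Y=(\tilde\phi,\tilde w)\in C^0([0,T];Z)$, let $(\mu,\phi)$ be given by
Lemma~\ref{Linear} with $p=P(\tilde\phi)$, $g_1=p(v+\delta\tilde w)$ and
$g_2=-f(\tilde\phi)$. Let $w$ solve \eqref{e3} with $R=g_1-p\mu$. We write
$\calF_dY:=(\phi,w)$ and $\calM_dY:=\mu$, so that solutions correspond to fixed
points of $\calF_d$. From \eqref{linest},
\begin{equation}\label{growth}
 \|\calF_dY(t)\|_Z^2+\int_0^t\|\Ar\calM_dY\|^2ds\le c_d+c\int_0^t\|Y\|_Z^2\,ds,
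\end{equation}
where $c_d$ is bounded for bounded data. For two arguments $Y_1,Y_2$, the
difference of the pairs $(\mu,\phi)$ solves the linear problem with zero initial
value, $p=P(\tilde\phi_1)$, $g_2=f(\tilde\phi_2)-f(\tilde\phi_1)$ and
\[
 g_1=\delta p(\tilde w_1-\tilde w_2)
 +\bigl(P(\tilde\phi_1)-P(\tilde\phi_2)\bigr)(v+\delta\tilde w_2-\calM_dY_2).
\]
Hence
\begin{align}
 &\|(\calF_dY_1-\calF_dY_2)(t)\|_Z^2
 +\int_0^t\|\Ar(\calM_dY_1-\calM_dY_2)\|^2ds\notag\\
 &\qquad\le c\int_0^t\bigl(1+\|v+\delta\tilde w_2-\calM_dY_2\|^2\bigr)
 \|Y_1-Y_2\|_Z^2\,ds.\label{diff}
\end{align}

\step{Existence and uniqueness}
Uniqueness follows from \eqref{diff} and Gronwall's lemma. By \eqref{LM}, the
norm of $\calM_dY$ in $L^2(0,t;H)$ tends to zero as $t\searrow0$, uniformly for
bounded $Y$. Thus, for small $t$, $\calF_d$ is a contraction of the ball of
radius $(c_d+1)^{1/2}$ in $C^0([0,t];Z)$. On the maximal interval of existence,
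\eqref{growth} bounds the solution and the $L^2$ norm of $\Ar\mu$. The variation
of constants formulas then show that $(\phi,w)$ has a limit in $Z$ at the
endpoint. So the solution is global.

\step{Continuous dependence}
Let $d_n\to d$, and let $Y_n$ and $Y$ be the fixed points. We write
\[
 Y_n-Y=(\calF_{d_n}Y_n-\calF_{d_n}Y)+(\calF_{d_n}Y-\calF_dY).
\]
The second difference tends to zero, and $\calM_{d_n}Y\to\calM_dY$, by the last
assertion of Lemma~\ref{Linear} and the strong continuity of $e^{-t\Ct}$. To the
first difference we apply \eqref{diff} with $Y_2=Y$, where the weight is bounded
in $L^1(0,T)$ uniformly in $n$. Gronwall's lemma gives $Y_n\to Y$, and then
\eqref{diff} gives the convergence of the chemical potentials.
\end{proof}

\section{Fast localized controls}\label{FAST}

In this section we assume \eqref{H1} and \eqref{H2}. We show that a control in
$\omega$ can change the nutrient arbitrarily in all of $\Omega$, in a very short
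time and almost without moving the tumor. We first need a variant of the
antilocality of fractional powers. Its proof is the moment argument of
\cite{FGKU,GU}.

\begin{lemma}\label{Antilocal}
Let $D\subset\Omega$ be open and nonempty, and let $z\in H$ vanish in $D$.

{\rm(i)} For $\zeta\in C_c^\infty(D)$ we have
$|(z,\Ct\zeta)|\le c\,\ell^{-4\tau}\|z\|\,\|\zeta\|$, where $\ell$ is the
distance from $\operatorname{supp}\zeta$ to $\mathbb R^3\setminus D$ and $c$
depends only on $\tau$.

{\rm(ii)} If there is $\gamma\in\mathbb R$ such that
$(z,\Ct\zeta)=\gamma\int_D\zeta$ for all $\zeta\in C_c^\infty(D)$, then $z=0$.
\end{lemma}

\begin{proof}
Put $k(t):=(z,e^{-tC}\zeta)$. The Davies--Gaffney inequality \cite{Dav}, valid
for both boundary conditions, states that
$|k(t)|\le e^{-\ell^2/(4t)}\|z\|\,\|\zeta\|$. The same bound holds for $k^{(j)}$,
with $\Delta^j\zeta$ in place of $\zeta$. Let $r=n+\theta$ with an integer
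$n\ge0$ and $0<\theta<1$. In the formula
\[
 \Gamma(-\theta)\,C^\theta y=\int_0^\infty(e^{-tC}y-y)\,t^{-1-\theta}dt,
 \qquad y\in D(C),
\]
we take $y=C^n\zeta$, which is orthogonal to $z$. We pair with $z$ and integrate
by parts $n$ times. No boundary terms appear, and we obtain
\begin{equation}\label{moment}
 \Gamma(-r)\,(z,C^r\zeta)=\int_0^\infty k(t)\,t^{-1-r}dt
 =\int_0^\infty k(1/s)\,s^{r-1}ds.
\end{equation}
The choice $r=2\tau$ proves (i).

In case (ii), $(z,C^{2\tau+1+j}\zeta)=\gamma\int_D(-\Delta)^{j+1}\zeta=0$ for all
integers $j\ge0$. By \eqref{moment}, all the moments of the exponentially
decaying function $s^{2\tau}k(1/s)$ on $(0,\infty)$ vanish. Its Fourier transform
is analytic in a strip and vanishes to infinite order at the origin, so $k=0$.
Now $k(t)=\sum_\lambda e^{-\lambda t}(z_\lambda,\zeta)$, where $z_\lambda$ are
the projections of $z$ on the distinct eigenspaces of $C$. Hence
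$(z_\lambda,\zeta)=0$ for all $\lambda$ and $\zeta$, that is, every $z_\lambda$
vanishes in $D$. Since $z_\lambda$ is real analytic and $\Omega$ is connected,
$z=0$.
\end{proof}

We fix an open ball $\omega_0$ with $\overline{\omega_0}\subset\omega$ and set
$H_0:=L^2(\omega_0)$. By part (i) with $D=\omega$, the map
$\zeta\mapsto1_{\Omega\setminus\omega}\Ct\zeta$ extends from
$C_c^\infty(\omega_0)$ to a bounded operator
\[
 N:H_0\to L^2(\Omega\setminus\omega).
\]

Next, we fix $\phi_0\in\calO$ and integrate \eqref{e1}--\eqref{e2} for
$\delta=0$. In this case $\mu=\dt\phi$ and
\begin{equation}\label{ode}
 \bigl(I+\Ar+P(\phi)\bigr)\dt\phi=P(\phi)\,v.
\end{equation}
The left-hand side is the time derivative of $\Psi(\phi-\phi_0)$, where
\[
 \Psi(\xi):=\xi+\Ar\xi+\Pi(\phi_0+\xi)-\Pi(\phi_0).
\]
By \eqref{hA}, $\Psi$ is of class $C^3$ from a neighborhood of $0$ in
$V_A^{2\rho}$ into $H$, and $D\Psi(0)$ is an isomorphism. Let
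$U_r:=\{y\in H_0:\|y\|<r\}$. By the inverse function theorem, for some $r_0>0$,
\[
 \Phi(y):=\phi_0+\Psi^{-1}(y)\in\calO,\qquad y\in U_{r_0},
\]
is well defined and of class $C^3$, and
\begin{equation}\label{Phibound}
 \|\Phi(y)-\phi_0\|_{V_A^{2\rho}}\le c\|y\|,\qquad\|G(\Phi(y))\|_\infty\le c.
\end{equation}
Moreover, $D\Phi(y)g=K_yg$, where $K_y:=(I+\Ar+P(\Phi(y)))^{-1}$. This operator
is selfadjoint in $H$, satisfies $(K_yg,g)>0$ for $g\ne0$, and is bounded from
$H$ into $C^0(\Ob)$.

If $y:[0,1]\to U_{r_0}$ is Lipschitz continuous, then
\begin{equation}\label{lift}
 \phi=\Phi(y),\qquad v=G(\Phi(y))\,\dt y
\end{equation}
solve \eqref{ode}, and $v$ vanishes outside $\omega_0$. If $y$ is a closed loop,
$\phi$ returns to its initial value. The integral of $v$ over a small loop is
governed by the vectors
\[
 \Theta(y;g_1,g_2):=G'(\Phi(y))\,\bigl(g_2K_yg_1-g_1K_yg_2\bigr)\in H_0,
 \qquad g_1,g_2\in H_0.
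\]
We denote by $W_r$ the linear span of all of them with $y\in U_r$. The next lemma
is the key to the paper.

\begin{lemma}\label{Density}
For every $r\in(0,r_0]$, the space $N(W_r)$ is dense in
$L^2(\Omega\setminus\omega)$.
\end{lemma}

\begin{proof}
Let $z\in L^2(\Omega\setminus\omega)$ be orthogonal to $N(W_r)$, and set
$m:=N^*z\in H_0$. Then $(z,\Ct\zeta)=(m,\zeta)$ for
$\zeta\in C_c^\infty(\omega_0)$. By Lemma~\ref{Antilocal}(ii), it suffices to
show that $m$ is constant in some ball $\omega_1\subset\omega_0$. With
$\psi_y:=G'(\Phi(y))\,m$, the orthogonality reads
\begin{equation}\label{orth}
 \int_{\omega_0}\psi_y\,(g_2K_yg_1-g_1K_yg_2)=0
 \quad\text{for all }y\in U_r\text{ and }g_1,g_2\in H_0.
\end{equation}

\step{Choice of the ball}
Fix $g\in H_0\setminus\{0\}$. Since $(K_0g,g)>0$, there is $x_0\in\omega_0$ with
$(K_0g)(x_0)\ne0$. Thus $s\mapsto\Phi(sg)(x_0)$ has a nonzero derivative at
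$s=0$. By \eqref{H2}, the set $\{G'\ne0\}$ is dense in $(a,b)$. So we can choose
$s$ small such that $y_*:=sg\in U_r$ satisfies $G'(\Phi(y_*)(x_0))\ne0$ and
$(K_{y_*}g)(x_0)\ne0$. By continuity, there are a ball $\omega_1\subset\omega_0$
and a neighborhood $U\subset U_r$ of $y_*$ such that
\begin{equation}\label{nonzero}
 G'(\Phi(y))\ \text{and}\ K_yg\ \text{have no zeros in }\omega_1,
 \ \text{for every }y\in U.
\end{equation}

\step{The functions $\psi_y$ are constant in $\omega_1$}
Let $y\in U$. Being selfadjoint and bounded from $H$ into $C^0(\Ob)$, the
operator $K_y$ has a symmetric kernel $k$ with $\sup_x\|k(x,\cdot)\|<\infty$.
Therefore $(\psi_y(x)-\psi_y(x'))\,k(x,x')$ belongs to
$L^2(\omega_0\times\omega_0)$. By \eqref{orth}, it is orthogonal to all products
$g_2(x)g_1(x')$, so it vanishes a.e. In other words, $\psi_y(x)=\psi_y(x')$ for
almost all pairs in $\omega_0\times\omega_0$ with $k(x,x')\ne0$. For
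$\lambda\in\mathbb R$ and $\Sigma:=\{x\in\omega_0:\psi_y(x)>\lambda\}$, we deduce
that
\[
 K_y(1_\Sigma\,g)=1_\Sigma\,K_yg\quad\text{a.e.\ in }\omega_0.
\]
By \eqref{nonzero}, $1_\Sigma$ coincides a.e.\ in $\omega_1$ with the continuous
function $K_y(1_\Sigma g)/K_yg$. Hence it is a.e.\ constant in the ball
$\omega_1$. As $\lambda$ is arbitrary, $\psi_y$ is a.e.\ constant in $\omega_1$.

\step{Conclusion}
Put $\phi_1:=\Phi(y_*)$, so that $m=\gamma/G'(\phi_1)$ in $\omega_1$ for some
$\gamma\in\mathbb R$. If $\gamma=0$, we are done. Let $\gamma\ne0$. The $C^1$ map
$y\mapsto\psi_y|_{\omega_1}\in L^2(\omega_1)$ sends $U$ into the space of
constants. By differentiating at $y_*$, we find that
\[
 G''(\phi_1)\,m\,K_{y_*}g'\quad\text{is constant in $\omega_1$, for every }
 g'\in H_0.
\]
Suppose that $G''(\phi_1)\ne0$ in a ball $\omega_2\subset\omega_1$. Then the
operator $g'\mapsto1_{\omega_2}K_{y_*}g'$ on $L^2(\omega_2)$ has rank at most
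one. This is impossible, since $(K_{y_*}g',g')>0$ for $g'\ne0$ makes it
injective. So $G''$ vanishes on the connected set $\phi_1(\omega_1)$. Thus
$G'(\phi_1)$, and with it $m$, is constant in $\omega_1$.
\end{proof}

\begin{lemma}\label{Loops}
There is a constant $c_0$ with the following property. For every $r\in(0,r_0]$
and $\xi\in W_r$ there is a Lipschitz continuous $y:[0,1]\to U_r$ with
$y(0)=y(1)=0$ such that the function $v$ in \eqref{lift} satisfies
\[
 \Bigl\|\int_0^tv\,ds-t\xi\Bigr\|\le c_0r\quad\text{for every }t\in[0,1].
\]
\end{lemma}

\begin{proof}
Since $\Theta$ is linear in $g_1$, we can write
$\xi=\pi\sum_{i=1}^k\Theta(y_i;g_{1,i},g_{2,i})$ with $y_i\in U_r$. Let $n$ be a
large integer. The loop $\ell_i$ runs along the segment from $0$ to $y_i$, then
along the closed curve
\[
 \theta\mapsto y_i+n^{-1/2}\bigl((\cos\theta-1)g_{1,i}+\sin\theta\,g_{2,i}\bigr),
 \qquad0\le\theta\le2\pi,
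\]
and back to $0$ along the segment. It lies in $U_r$ for large $n$. In the line
integral of $G(\Phi(y))\,dy$, the two segments cancel. On the curve, we have in
$C^0(\Ob)$ that
\[
 G(\Phi(y))=G(\Phi(y_i))+G'(\Phi(y_i))\,K_{y_i}(y-y_i)+O(n^{-1}).
\]
Integration in $\theta$ gives
\[
 \int_{\ell_i}G(\Phi(y))\,dy=\frac\pi n\,\Theta(y_i;g_{1,i},g_{2,i})+O(n^{-3/2})
 \quad\text{in }H_0.
\]
By \eqref{Phibound}, the integral over any initial part of $\ell_i$ has norm at
most $cr+O(n^{-1/2})$, with $c$ independent of $r$ and $\xi$. Let $y$ run through
$\ell_1,\dots,\ell_k$ on each interval $[j/n,(j+1)/n]$, $0\le j<n$. Then
$\|\int_0^tv\,ds-t\xi\|\le cr+O(n^{-1/2})$ uniformly in $t$. We take $c_0:=c+1$
and $n$ large.
\end{proof}

\begin{theorem}\label{Reset}
Assume \eqref{H1}--\eqref{H2}. Let $\phi_0\in\calO$, $S_0,S_1\in H$ and $\eps>0$.
There exist $\delta_0>0$ and, for every $\delta\in(0,\delta_0)$, a control
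$u\in L^2(\omega\times(0,\delta))$ with the following property. For every initial
datum within distance $\delta_0$ of $(\phi_0,S_0)$ in $Z$, system
\eqref{s1}--\eqref{s3} has a solution on $[0,\delta]$, and, for
$0\le t\le\delta$,
\[
 \|\phi(t)-\phi_0\|_X<\eps,\quad
 \|S(t)-S_0\|_{L^2(\Omega\setminus\omega)}<\|S_1-S_0\|+\eps,\quad
 \|S(\delta)-S_1\|<\eps.
\]
\end{theorem}

\begin{proof}
Set $J:=S_1-S_0$ and let $r\in(0,r_0]$. By Lemma~\ref{Density}, there is
$\xi\in W_r$ with $\|N\xi+1_{\Omega\setminus\omega}J\|\le r$. We take $y$ from
Lemma~\ref{Loops}, define $\phi$ and $v$ by \eqref{lift}, and put
\[
 h:=1_\omega J-Nv,\qquad\mu:=\dt\phi,\qquad
 w(t):=S_0+\int_0^th\,ds-(I+\Ar)(\phi(t)-\phi_0).
\]
By \eqref{ode}, $(\mu,\phi,w)$ solves the extended system on $[0,1]$ with data
$(0,\phi_0,S_0,v,h)$. Moreover,
\[
 w(t)-S_0-tJ=-t\bigl(N\xi+1_{\Omega\setminus\omega}J\bigr)
 -N\Bigl(\int_0^tv\,ds-t\xi\Bigr)-(I+\Ar)(\phi(t)-\phi_0).
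\]
The norm of the right-hand side and $\|\phi(t)-\phi_0\|_X$ are at most $cr$, with
$c$ independent of $r$. We fix $r$ so small that
\begin{equation}\label{segment}
 \max_{0\le t\le1}\bigl(\|\phi(t)-\phi_0\|_X+\|w(t)-S_0-tJ\|\bigr)<\eps.
\end{equation}

We now use Theorem~\ref{Stability} twice. First, since $N$ is bounded,
solvability and \eqref{segment} persist if $v$ is replaced by a sufficiently
close $\tilde v\in C_c^\infty(\omega_0\times(0,1))$ and $h$ by
$\tilde h:=1_\omega J-N\tilde v$. Second, with $\tilde v$ and $\tilde h$ fixed,
they persist for all small $\delta>0$ and all initial data close to
$(\phi_0,S_0)$.

Finally, we rescale as in Remark~\ref{Links}(iii). The control \eqref{fastu}
vanishes outside $\omega$, because
$\Ct\tilde v+\tilde h=1_\omega(\Ct\tilde v+J)$. The nutrient satisfies
$S(t)=w(t/\delta)$ outside $\omega$ for all $t$, and in all of $\Omega$ for $t=0$
and $t=\delta$. So \eqref{segment} gives the three inequalities.
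\end{proof}

\section{The tracking problem}\label{TRACK}

From now on, $T>0$ and the initial datum $(\phi_0,S_0)\in\calO\times H$ are
arbitrary but fixed. Our first result says that a localized control can replace
any distributed one.

\begin{theorem}\label{Imitation}
Assume \eqref{H1}--\eqref{H2}. Let $(\bar\mu,\bar\phi,\bar S)$ be a solution on
$[0,T]$ corresponding to some $\bar u\in L^2(Q)$. For every $\eps>0$ there is
$u\in C_c^\infty(\omega\times(0,T))$ such that the solution with the same initial
datum exists on $[0,T]$ and satisfies
\[
 \max_{0\le t\le T}\Bigl(\|\phi(t)-\bar\phi(t)\|_X
 +\|S(t)-\bar S(t)\|_{L^2(\Omega\setminus\omega)}\Bigr)
 +\|S(T)-\bar S(T)\|<\eps.
\]
\end{theorem}

\begin{proof}
We prove the assertion with $9\eps$ in place of $\eps$. We write $Y=(\phi,S)$ and
$|Y|:=\|\phi\|_X+\|S\|_{L^2(\Omega\setminus\omega)}$.

\step{Reduction to impulses}
Let $\bar v(t):=\int_0^te^{-(t-s)\Ct}\bar u(s)\,ds$. By Remark~\ref{Links}(ii),
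$(\bar\mu,\bar\phi,\bar S-\bar v)$ solves the extended system with data
$(1,\phi_0,S_0,\bar v,0)$. Put $t_k:=kT/n$ and
\[
 \hat v(t):=e^{-(t-t_k)\Ct}\bar v(t_k)\quad\text{for }t_k\le t<t_{k+1},\quad
 0\le k<n.
\]
Then $\|\hat v(t)-\bar v(t)\|\le(T/n)^{1/2}\|\bar u\|_{L^2(Q)}$. By
Theorem~\ref{Stability}, we can fix $n$ so large that the solution
$(\hat\mu,\hat\phi,\hat w)$ with $\hat v$ in place of $\bar v$ exists and
$\hat Y=(\hat\phi,\hat S):=(\hat\phi,\hat v+\hat w)$ satisfies
$\|\hat Y-\bar Y\|_Z\le\eps$ on $[0,T)$. On each $[t_k,t_{k+1})$, $\hat Y$ is a
trajectory of the state system with $u=0$. At the times $t_k$ only $\hat S$
jumps, by at most $2\eps$ in $H$. We set $\hat Y(0-):=\hat Y(0)$.

\step{Realization of the impulses}
We prove the following claim by backward induction on $k$. There is $r_k>0$ such
that, from every admissible state at time $t_k$ within distance $r_k$ of
$\hat Y(t_k-)$, some control in $L^2(\omega\times(t_k,T))$ produces a solution
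with
\[
 |Y-\bar Y|\le6\eps\ \text{on }[t_k,T],\qquad\|Y(T)-\bar Y(T)\|_Z\le2\eps.
\]
For $k=n$ we take $r_n=\eps$. Suppose that the claim holds for $k+1$, with
$r_{k+1}\le\eps$. The system is autonomous and $\hat Y$ is uniformly continuous
on $[t_k,t_{k+1})$. So Theorem~\ref{Stability} provides
$\eta\in(0,\min\{\eps,T/n\})$ with this property: if $\delta<\eta$, every
uncontrolled solution that starts at time $t_k+\delta$ within distance $2\eta$ of
$\hat Y(t_k)$ exists up to $t_{k+1}$ and stays within distance $r_{k+1}$ of
$\hat Y$ on $[t_k+\delta,t_{k+1})$.

We apply Theorem~\ref{Reset} to the state $\hat Y(t_k-)$, with target
$\hat S(t_k)$ and accuracy $\eta$, and set $r_k:=\min\{\delta_0,\eps\}$. We
choose $\delta<\min\{\delta_0,\eta\}$ such that
$\|\bar Y-\bar Y(t_k)\|_Z\le\eps$ on $[t_k,t_k+\delta]$. On this interval we use
the control of Theorem~\ref{Reset}. There $|Y-\hat Y(t_k-)|\le2\eta+2\eps$,
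whence $|Y-\bar Y|\le6\eps$, and $\|Y(t_k+\delta)-\hat Y(t_k)\|_Z<2\eta$. We then
take $u=0$ up to $t_{k+1}$ and continue with the control given by the induction
hypothesis. This proves the claim.

For $k=0$ we obtain a control in $L^2(\omega\times(0,T))$. By
Theorem~\ref{Stability}, it can be replaced by a nearby element of
$C_c^\infty(\omega\times(0,T))$.
\end{proof}

The set of all conceivable evolutions of the tumor is
\[
 \mathcal P:=\{\phi_*\in C^0([0,T];\calO):\ \phi_*(0)=\phi_0\},
\]
with the metric of $C^0([0,T];X)$. We first approximate its elements by means of
distributed controls. Conditions \eqref{H1}--\eqref{H2} are not needed for this.

\begin{lemma}\label{Distributed}
For all $\phi_*\in\mathcal P$, $S_1\in H$ and $\eps>0$ there is $u\in L^2(Q)$
whose solution exists on $[0,T]$ and satisfies
\begin{equation}\label{track}
 \max_{0\le t\le T}\|\phi(t)-\phi_*(t)\|_X+\|S(T)-S_1\|<\eps.
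\end{equation}
\end{lemma}

\begin{proof}
The function $\phi_*-e^{-t\Bs}\phi_0$ is a uniform limit in $X$ of piecewise
affine $E$-valued functions vanishing at $t=0$. We may therefore assume that
\[
 \phi_*=e^{-t\Bs}\phi_0+\calT_1(\mu_*-f(\phi_*))
 \quad\text{for some }\mu_*\in L^\infty(Q).
\]
Let $\mu_n$ be step functions of $t$ with values in $C_c^\infty(\Omega)$ that are
bounded in $L^\infty(Q)$ and converge to $\mu_*$ in $L^2(Q)$. We split the
integral defining $\calT_1$ according to whether $t-s<\eta$ or not. Contractivity
and smoothing give, for every $\eta>0$,
\[
 \|\calT_1(\mu_n-\mu_*)\|_{L^\infty(Q)}\le c\,\eta+c_\eta\|\mu_n-\mu_*\|_{L^2(Q)},
\]
so the left-hand side tends to zero. We modify $f$ outside a neighborhood of the
range of $\phi_*$ to make it globally Lipschitz continuous, and solve
$\phi_n=e^{-t\Bs}\phi_0+\calT_1(\mu_n-f(\phi_n))$ in $C^0(\overline Q)$. Then
$\phi_n\to\phi_*$ uniformly by Gronwall's lemma, and in $C^0([0,T];X)$ by
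\eqref{energy}. For large $n$, the pair $(\mu,\phi):=(\mu_n,\phi_n)$ solves
\eqref{s2} with the original $f$, and $\|\phi-\phi_*\|_{C^0([0,T];X)}<\eps/2$.

Now set $R:=\dt\phi+\Ar\mu\in L^2(Q)$. Let $w$ solve $\dt w+\Ct w=-R$ with
$w(0)=S_0$, and put $v:=\mu+G(\phi)R-w\in L^2(Q)$. Then $(\mu,\phi,w)$ solves the
extended system with data $(1,\phi_0,S_0,v,0)$. We choose
$v_j\in C^1([0,T];V_C^{2\tau})$ such that
\[
 v_j\to v\ \text{in }L^2(Q),\qquad v_j(0)=0,\qquad v_j(T)\to S_1-w(T)\ \text{in }H.
\]
By Theorem~\ref{Stability} and Remark~\ref{Links}(ii), the control
$u=\dt v_j+\Ct v_j$ satisfies \eqref{track} for large $j$.
\end{proof}

Combining Lemma~\ref{Distributed} with Theorem~\ref{Imitation}, we obtain our
main result.

\begin{theorem}\label{Tracking}
Assume \eqref{H1}--\eqref{H2}. For all $\phi_*\in\mathcal P$, $S_1\in H$ and
$\eps>0$ there is $u\in C_c^\infty(\omega\times(0,T))$ whose solution exists on
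$[0,T]$ and satisfies \eqref{track}.
\end{theorem}

\begin{corollary}
Assume \eqref{H1}--\eqref{H2}. Every $\phi_*\in C^0(\overline Q)$ with
$a\le\phi_*\le b$ and $\phi_*(0)=\phi_0$ is a uniform limit of tumor fractions
generated by controls in $C_c^\infty(\omega\times(0,T))$. If the targets in
\eqref{cost} are square integrable, the weights are nonnegative and
$\kappa_3=\kappa_5=0$, then the infimum of $\mathcal J$ over the solutions
generated by such controls equals
\[
 \frac{\kappa_1}2\int_Q\operatorname{dist}(\phi_Q,(a,b))^2
 +\frac{\kappa_2}2\int_\Omega\operatorname{dist}(\phi_\Omega,(a,b))^2.
\]
\end{corollary}

\begin{proof}
For $0<\theta<1$, the function $\phi_0+\theta(\phi_*-\phi_0)$ has compact range
in $(a,b)$. Since $E$ is dense in $C^0(\Ob)$, it is a uniform limit of elements
of $\mathcal P$. This gives the first assertion. The displayed number is clearly
a lower bound for $\mathcal J$. To approach it, take $S_1=S_\Omega$ and
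$\phi_*\in\mathcal P$ such that $\phi_*$ and $\phi_*(T)$ are close in $L^2$ to
the pointwise projections of $\phi_Q$ and $\phi_\Omega$ on the closure of
$(a,b)$.
\end{proof}

We turn to the necessity of \eqref{H1} and \eqref{H2}. When one of them fails, a
source acting away from $\omega$ cannot be imitated, in the following sense.

\begin{proposition}\label{Rigidity}
Assume \eqref{special}. Let $(\mu_n,\phi_n,S_n)$ and $(\bar\mu,\bar\phi,\bar S)$
be solutions with controls $u_n\in L^2(\omega\times(0,T))$ and
$\bar u\in L^2(Q)$, such that $\phi_n\to\bar\phi$ in $C^0([0,T];X)$. Let
$\mathcal I\subset(0,T)$ be an open interval, and suppose that either

{\rm(a)} $P$ is constant on an open interval containing
$\bar\phi(\Ob\times\overline{\mathcal I})$, or

{\rm(b)} $2\tau=k$ is an integer.

\noindent Then $\bar u=0$ a.e.\ in
$Q':=(\Omega\setminus\overline\omega)\times\mathcal I$.
\end{proposition}

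\begin{proof}
The difficulty is that no bound on $u_n$ or $S_n$ is assumed. Let $\mathcal D$ be
the space of functions belonging to $C_c^\infty(\mathcal I;D(C^j))$ for all $j$.
It contains $C_c^\infty(\Omega\times\mathcal I)$ and, by \eqref{special}, is
invariant under $\dt$, $\Ar$ and $\Ct$. For any solution, with
$R:=P(\phi)(S-\mu)$, and any $\zeta\in\mathcal D$, we have
\begin{align}
 \int_Q\mu\,\zeta&=\int_0^T\bigl\{-(\phi,\dt\zeta)+(B^\sigma\phi,B^\sigma\zeta)
 +(f(\phi),\zeta)\bigr\},\notag\\
 \int_QP(\phi)\mu\,\zeta&=\int_0^T\bigl\{-(\Pi(\phi),\dt\zeta)
 +(B^\sigma\phi,B^\sigma(P(\phi)\zeta))+(P(\phi)f(\phi),\zeta)\bigr\},\notag\\
 \int_QR\,\zeta&=\int_Q(\mu\,\Ar\zeta-\phi\,\dt\zeta),\qquad
 \int_QP(\phi)S\,\zeta=\int_Q(R+P(\phi)\mu)\,\zeta,\notag\\
 \int_Qu\,\zeta&=\int_QS\,(\Ct\zeta-\dt\zeta)+\int_QR\,\zeta.\label{weaku}
\end{align}
The functions $P(\phi_n)\zeta$ are bounded in $X$ uniformly in time and converge
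uniformly. Hence they converge weakly in $L^2(0,T;V_B^\sigma)$. The first four
identities then show that, when tested with elements of $\mathcal D$,
\begin{equation}\label{weakconv}
 R_n\to\bar R,\qquad P(\phi_n)S_n\to P(\bar\phi)\bar S.
\end{equation}
As $H^2(\Omega)\subset X$, they also give, for some integer $j$ and all
$\zeta\in C_c^\infty(\Omega\times\mathcal I)$,
\begin{equation}\label{negbounds}
 \Bigl|\int_QP(\phi_n)\mu_n\zeta\Bigr|
 \le c\|\zeta\|_{H^1(0,T;H)\cap L^2(0,T;H^2(\Omega))},\quad
 \Bigl|\int_QP(\phi_n)S_n\zeta\Bigr|\le c\|\zeta\|_{H^j(\mathbb R^4)}.
\end{equation}

\step{Case (a)}
For large $n$, $P(\phi_n)$ and $P(\bar\phi)$ equal the same positive constant in
$\Omega\times\mathcal I$. By \eqref{weakconv}, we can pass to the limit in
\eqref{weaku}. Thus $u_n\to\bar u$ as distributions in $\Omega\times\mathcal I$,
and $\bar u=0$ in $Q'$.

\step{Case (b)}
It suffices to prove that $S_n$ is bounded in $L^2_{loc}(Q')$. Indeed,
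\eqref{weakconv} then yields $S_n\to\bar S$ weakly in $L^2_{loc}(Q')$. Since
$\Ct\zeta=(-\Delta)^k\zeta$ has compact support in $Q'$ for
$\zeta\in C_c^\infty(Q')$, we can again pass to the limit in \eqref{weaku}.

Fix a point of $Q'$, let $p$ be the value of $P(\bar\phi)$ there, and let
$\mathcal B_r\subset\mathbb R^4$ be the balls centered at this point. Choose
$r_*\le1$ such that $\mathcal B_{r_*}\subset Q'$ and $|P(\phi_n)-p|\le p/4$ in
$\mathcal B_{r_*}$ for large $n$. We drop the index $n$ and set
$e(r):=\|S\|_{L^2(\mathcal B_r)}$. For $r_*/2\le r<r'\le r_*$ and $d:=r'-r$, take
$\chi\in C_c^\infty(\mathcal B_{r'})$ with $0\le\chi\le1$, $\chi=1$ in
$\mathcal B_r$, and derivatives of order $i$ bounded by $c_id^{-i}$. With
$\Lambda:=I+\dt+(-\Delta)^k$, equation \eqref{s3} and the Leibniz rule give
\[
 \Lambda(\chi S)=\chi P(\phi)\mu+\sum_{|\alpha|<2k}\partial_x^\alpha(b_\alpha S)
 \quad\text{in }\mathbb R^4,
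\]
where the $b_\alpha$ are supported in $\mathcal B_{r'}$ and
$|b_\alpha|\le cd^{-2k}$. By the Fourier transform, the adjoint of $\Lambda^{-1}$
maps $L^2(\mathbb R^4)$ into $H^1(\mathbb R;L^2)\cap L^2(\mathbb R;H^2)$, and
$\Lambda^{-1}\partial_x^\alpha$ maps $L^2(\mathbb R^4)$ into
$H^{1/(2k)}(\mathbb R^4)$ for $|\alpha|<2k$. Using the first bound in
\eqref{negbounds}, we obtain $\chi S=F_1+F_2$ with
\[
 \|F_1\|_{L^2}\le cd^{-2},\qquad\|F_2\|_{H^{1/(2k)}}\le cd^{-2k}e(r').
\]
Hence, for a standard mollifier $\varrho_\ell$ of width $\ell\le1$,
\[
 \|\chi S-\varrho_\ell*(\chi S)\|_{L^2}\le cd^{-2}+c\,\ell^{1/(2k)}d^{-2k}e(r').
\]
On the other hand, $p\chi S=\chi P(\phi)S+\chi(p-P(\phi))S$. So the second bound
in \eqref{negbounds} yields
\[
 \|\varrho_\ell*(\chi S)\|_{L^2}\le c(\ell d)^{-j}+\tfrac14\,e(r').
\]
We take $\ell$ equal to a small multiple of $d^{4k^2}$ and find that
\[
 e(r)\le\tfrac12\,e(r')+c\,(r'-r)^{-q},
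\]
with $c$ and $q$ independent of $n$, $r$ and $r'$. We iterate this inequality
along the radii $r_*(1-\theta^i/2)$, $i\ge0$, where $0<\theta<1$ and
$\theta^q>1/2$. Since $e(r_*)$ is finite for each $n$, we get $e(r_*/2)\le c$
uniformly in $n$.
\end{proof}

\begin{theorem}\label{Iff}
Assume \eqref{special} and $\Omega\setminus\overline\omega\ne\emptyset$. The
tumor fractions generated by controls in $L^2(\omega\times(0,T))$ are dense in
$\mathcal P$ if and only if both \eqref{H1} and \eqref{H2} hold.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem~\ref{Tracking}. For the converse, let
$\mathcal I:=(T/2,T)$. If \eqref{H1} fails, we take any solution
$(\bar\mu,\bar\phi,\bar S)$, with control $\bar u$, given by
Lemma~\ref{Distributed}. If \eqref{H2} fails, we apply that lemma to a path that
equals, for $t\ge T/2$, a number in an open interval where $P$ is constant. This
gives a solution satisfying condition~(a). In both cases,
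Theorem~\ref{Stability} allows us to perturb $\bar u$ so that it does not vanish
identically in $Q'$, while (a) or (b) remains true. By
Proposition~\ref{Rigidity}, $\bar\phi\in\mathcal P$ is not a limit of tumor
fractions generated by controls in $\omega$.
\end{proof}

\section{Exact eradication}\label{EXACT}

In this section we assume that
\begin{equation}\label{hE}
 C=B,\quad A=B+a_0I\ \text{with }a_0>0,\quad\rho>3/8,\quad1/4<\sigma\le1/2,\quad
 \tau>1/4.
\end{equation}
We fix $\phi_e\in(a,b)$ with $f(\phi_e)=0$, so that $(\mu,\phi,S)=(0,\phi_e,0)$
is a stationary solution for $u=0$. The case of interest is the healthy state,
that is, the negative minimizer of $F$. Note that \eqref{hf} requires
$P(\phi_e)>0$.

We need a local result. Its proof combines the Lebeau--Robbiano strategy
\cite{LR}, as adapted to fractional powers in \cite{Mil} and to systems in
\cite{LZ}, with a quadratic iteration in the spirit of \cite{ACU}. It uses the
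following spectral inequality (see \cite[Thm.~1]{BM} for Neumann conditions).
There is $c=c(\Omega,\omega)$ such that, for $L\ge1$,
\begin{equation}\label{spectral}
 \|g\|\le e^{cL}\|g\|_{L^2(\omega)}
\end{equation}
whenever $g$ is a linear combination of eigenfunctions of $B$ with eigenvalues at
most $L^2$.

\begin{proposition}\label{Local}
Assume \eqref{hE}. For all $T',\eps>0$ there is $r>0$ such that every state
within distance $r$ of $(\phi_e,0)$ in $Z$ can be steered exactly to $(\phi_e,0)$
at time $T'$ by a control in $L^2(\omega\times(0,T'))$, with a trajectory that
stays within distance $\eps$ of $(\phi_e,0)$.
\end{proposition}

\begin{proof}
All the trajectories below remain near the equilibrium. So we may modify $f$ and
$P$ away from $\phi_e$ as in the proof of Theorem~\ref{Stability}, and then
solutions exist for every control. We put $p:=P(\phi_e)$, $q:=f'(\phi_e)$ and
$s:=4\min\{\sigma,\tau\}\in(1,2]$.

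\step{Linearization}
On the time interval $[0,1]$, consider the system
\begin{align*}
 &\dt\xi+\Ar\eta=p(\zeta-\eta)+g_1,\qquad\dt\xi+\Bs\xi+q\xi=\eta+g_2,\\
 &\dt\zeta+\Ct\zeta=-p(\zeta-\eta)-g_1+u,\qquad(\xi,\zeta)(0)=Y_0,
\end{align*}
and set $\nu:=\|Y_0\|_Z+\|u\|_{L^2(0,1;H)}$. By Lemma~\ref{Linear}, a contraction
argument and Gronwall's lemma, it has a unique solution, and
\[
 \|(\xi,\zeta)\|_{C^0([0,1];Z)}+\|\eta\|_{L^2(0,1;H)}
 \le c\bigl(\nu+\|g_1\|_{L^2(0,1;H)}+\|g_2\|_{L^2(0,1;C^0(\Ob))}\bigr).
\]
Let $Y^{lin}$ be the pair $(\xi,\zeta)$ for $g_1=g_2=0$. For a solution to the
state system, $Y:=(\phi-\phi_e,S)$ and $\eta=\mu$ solve the above system with the
quadratically small sources $g_1=(P(\phi)-p)(S-\mu)$ and
$g_2=q(\phi-\phi_e)-f(\phi)$. Thus
$n:=\|Y\|_{C^0([0,1];Z)}+\|\mu\|_{L^2(0,1;H)}$ satisfies $n\le c\nu+cn^2$. By
Theorem~\ref{Stability}, $n\to0$ as $\nu\to0$. Hence, for small $\nu$,
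\begin{equation}\label{quadratic}
 \|Y\|_{C^0([0,1];Z)}\le c\nu,\qquad\|Y-Y^{lin}\|_{C^0([0,1];Z)}\le c\nu^2.
\end{equation}

\step{Low frequencies}
For an eigenvalue $\lambda$ of $B$, set $\alpha:=(\lambda+a_0)^{2\rho}$,
$\beta:=\lambda^{2\sigma}+q$, $\gamma:=\lambda^{2\tau}$ and
$k:=(1+\alpha+p)^{-1}$. If $g_1=g_2=0$, the corresponding Fourier coefficients,
which we denote by the same letters as the functions, satisfy
$\eta=k(\beta\xi+p\zeta)$ and
\[
 \binom\xi\zeta'=M\binom\xi\zeta+\binom0u,\qquad
 M:=\begin{pmatrix}(k-1)\beta&kp\\kp\beta&kp^2-p-\gamma\end{pmatrix}.
\]
There is $m\ge1$ such that $|M|\le L^m$ and $kp\ge L^{-m}$ whenever $L$ is large
and $\lambda\le L^2$. Let $z'=M^\top z$. From $z_2'=kp\,z_1+M_{22}z_2$ we get
$|z(0)|\le cL^{2m}(|z_2(0)|+|z_2'(0)|)$. On $[0,\theta]$, with
$\theta:=L^{-5m}$, we have
$|z_2(t)-z_2(0)-tz_2'(0)|\le c\,\theta^2L^{2m}|z(0)|$. Therefore, for large $L$,
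\[
 \|z_2\|_{L^2(0,\theta)}\ge\theta^{3/2}\bigl(c^{-1}L^{-2m}-c\,\theta L^{2m}\bigr)
 |z(0)|\ge L^{-10m}|z(\theta)|.
\]
We square, sum over the modes with $\lambda\le L^2$, and apply \eqref{spectral}
at each time. This gives an observability inequality from
$\omega\times(0,\theta)$, with constant $e^{cL}$, for the adjoint of the low
frequency system. By finite-dimensional duality, for every $Y_0$ there is a
control $u$ vanishing outside $\omega\times(0,\theta)$ such that
\begin{equation}\label{costL}
 \nu\le e^{c_*L}\|Y_0\|_Z\quad\text{and}\quad
 Y^{lin}(\theta)\ \text{has no modes with }\lambda\le L^2,
\end{equation}
where $c_*>0$ is independent of $L$ and $Y_0$.

\step{High frequencies}
For large $\lambda$ we have $\alpha\ge1$ and
$\lambda^{2\sigma}/2\le\beta\le2\lambda^{2\sigma}$. When $u=0$, using
$\beta\xi=\eta-\xi'$, we find that
\[
 \tfrac12(\beta\xi^2+\zeta^2)'=-|\xi'|^2-\alpha\eta^2-\gamma\zeta^2
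 -p(\zeta-\eta)^2\le-\tfrac12\beta^2\xi^2-\gamma\zeta^2
 \le-\tfrac14\lambda^{s/2}(\beta\xi^2+\zeta^2).
\]
Since $D(B)\subset X$, it follows for $0<t\le1-\theta$ that
\[
 \|Y^{lin}(\theta+t)\|_Z
 \le c\,\nu\sup_{\lambda>L^2}\lambda\,e^{-\lambda^{s/2}t/4}
 \le c\,\nu\,t^{-2}e^{-L^st/8}.
\]
Put $T_L:=L^{-(s-1)/2}$. Then $\theta\le T_L/2$ for large $L$, and
$L^sT_L/L\to\infty$. By \eqref{costL}, we conclude that
$\|Y^{lin}(T_L)\|_Z\le e^{-4c_*L}\|Y_0\|_Z$ for large $L$.

\step{Iteration}
Let $L$ be large and $\|Y_0\|_Z\le e^{-6c_*L}$. With the above control,
$\nu\le e^{-5c_*L}$, and \eqref{quadratic} gives
\[
 \max_{[0,T_L]}\|Y\|_Z\le c\,e^{-5c_*L},\qquad
 \|Y(T_L)\|_Z\le(1+c)\,e^{-10c_*L}\le e^{-6c_*(3L/2)}.
\]
So the step can be repeated on consecutive intervals with $L_j:=(3/2)^jL_0$. We
choose $L_0$ so large that $\sum_jT_{L_j}<T'$ and $c\,e^{-5c_*L_0}<\eps$, and set
$r:=e^{-6c_*L_0}$. The concatenated control, extended by zero, belongs to
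$L^2(\omega\times(0,T'))$. By continuity, $Y$ vanishes at time $\sum_jT_{L_j}$,
and it remains zero afterwards.
\end{proof}

\begin{theorem}\label{Exact}
Assume \eqref{H1}, \eqref{H2} and \eqref{hE}. Let $T>0$,
$(\phi_0,S_0)\in\calO\times H$, and let $\phi_*\in\mathcal P$ satisfy
$\phi_*(T)=\phi_e$. For every $\eps>0$ there is $u\in L^2(\omega\times(0,T))$
whose solution exists on $[0,T]$ and satisfies
\[
 \max_{0\le t\le T}\|\phi(t)-\phi_*(t)\|_X<\eps,\qquad\phi(T)=\phi_e,\qquad
 S(T)=0.
\]
\end{theorem}

\begin{proof}
Choose $T_1<T$ so close to $T$ that $\|\phi_*(tT/T_1)-\phi_*(t)\|_X<\eps/2$ on
$[0,T_1]$ and $\|\phi_*(t)-\phi_e\|_X<\eps/2$ on $[T_1,T]$. Let $r$ be given by
Proposition~\ref{Local} for the time $T-T_1$ and the accuracy $\eps/2$. On
$[0,T_1]$, we apply Theorem~\ref{Tracking} to the path $t\mapsto\phi_*(tT/T_1)$,
with $S_1=0$ and accuracy $\min\{r,\eps/2\}$. On $[T_1,T]$, we apply
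Proposition~\ref{Local}.
\end{proof}

\begin{remark}
Since $\calO$ is convex, the segment from $\phi_0$ to $\phi_e$ is always an
admissible path. Thus Theorem~\ref{Exact} contains global exact controllability
to $(\phi_e,0)$ in arbitrarily small time. The restriction $\sigma,\tau>1/4$
corresponds to the threshold for null controllability of the linear fractional
heat equation \cite{MZ,Mil}. We do not prove that it is necessary for the
nonlinear system. It plays no role in Section~\ref{TRACK}.
\end{remark}

\end{document}
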